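# When Is Sharing a Tucker Factor Free? Sharp Thresholds in the Spectral Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The shared-factor Tucker (SF-Tucker) format uses one factor matrix in several modes of a tensor. If $s$ modes have nothing in common, one expects the shared factor to be $s$ times wider than the separate ones. In this paper, we ask when it needs no extra columns at all, with errors measured in the spectral norm. This turns out to happen even for unrelated modes. For a large $n\times n$ Gaussian matrix, an approximation $UGU^T$ with $U\in\mathbb R^{n\times r}$ attains *exactly* the error of the rank-$r$ truncated SVD, up to a sharp threshold $r\approx0.327n$. For Gaussian tensors with many shared modes, the threshold is asymptotically $0.839\,s^{-3/2}n$. For modes with mutually orthogonal column spaces, we identify the optimal error with the solution of a Horn eigenvalue problem. If their singular values decay as $i^{-\alpha}$, sharing is free at all ranks precisely when $\alpha\le 1/(2s-2)$.

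## 1 INTRODUCTION

Low-rank factorizations assign a factor matrix to each mode of an array. When the modes are large, these factors hold most of the parameters, so it is attractive to use one factor several times. Peshekhonov et al. (2024) developed this idea into the SF-Tucker format. Their Proposition 3.1 shows that $s$ factors of width $r$ can always be merged into one of width $sr$. For exact representation, this cannot be improved when the factors span independent subspaces.

In this paper, we study approximation and ask when a shared factor of width $r$ is as accurate as $s$ separate factors of width $r$. We then say that *sharing is free*. For a generic matrix and the Frobenius norm this never happens, since the best approximation is unique and has different row and column spaces. The spectral norm leaves more room. Consider

$$A=\begin{pmatrix}0&\sqrt2\\0&0\end{pmatrix}\oplus\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad u=(1,1,0,0)^T .$$

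The row and column spaces of $A$ are orthogonal. Nevertheless, $\|A-uu^T/\sqrt2\|_2=1=\sigma_2(A)$. We show that this behavior is typical over a wide range of ranks and spectra, and we find where it ends.

The results are as follows.

- For any number of modes with orthogonal column spaces, we characterize the optimal error exactly. We derive the critical decay exponent $1/(2s-2)$ and show that it persists for randomly rotated modes (Section 4).
- For Gaussian matrices, we prove that sharing is free up to an explicit fraction $\rho_*\approx0.327$ of the full rank, and we find the limiting error beyond it (Section 5.1).
- For Gaussian tensors with any fixed number of shared modes or slices, we prove that sharing is free on a linear range of ranks. We determine the threshold asymptotically as that number grows (Section 5.2).

## 2 RELATED WORK

**Shared Factors.** Equal factors appear in DEDICOM (Harshman, 1978) and RESCAL (Nickel et al., 2011). Peshekhonov et al. (2024) express the shared rank through concatenated unfoldings and prove that SF-HOSVD is quasioptimal in the Frobenius norm. Molozhavenko and Rakhuba (2025) extend this to tensor trains. These approximation guarantees compare an algorithm with the best shared approximation. We compare the best shared approximation with the best unshared one.

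**Spectral Norm Approximation.** Best approximations in the spectral norm are not unique, and Floater et al. (2021) study the optimal subspaces of a single matrix. Our question is whether several matrices have an optimal subspace in common. The classical example of a structure that costs nothing in this norm is the Hankel structure of infinite matrices (Adamyan et al., 1971). Tantipongpipat et al. (2019) study common subspaces under Frobenius criteria.

**Pairs Of Quadratic Forms.** Karow (n.d.) states a Courant–Fischer principle for two Hermitian matrices. Li and Sze (2008) prove a closely related theorem on isotropic subspaces. Our starting point, Theorem 3.1, combines Karow's principle with the completion theorem of Parrott (1978). Its complex analogue for $r=n-1$ is Theorem 3.7 of Prajapati and Sharma (2021). To our knowledge, the results of Sections 4 and 5 are new.

## 3 THE COST OF SHARING

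### 3.1 Setting And Notation

Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order. We write $(A\mid B)$ for concatenation, $P_U^\perp=I-UU^+$, and $a_+=\max(a,0)$. The abbreviation w.h.p. means with probability tending to one as $n\to\infty$.

Let $F_1,\dots,F_s$, $s\ge2$, be real matrices with $n$ rows, and put $M_k=F_kF_k^T$. For $0\le r<n$, define

$$e_r=\min_{U\in\mathbb R^{n\times r}}\max_k\|P_U^\perp F_k\|_2,\qquad e_r^{\rm sep}=\max_k\sigma_{r+1}(F_k).$$

The second quantity is the optimum when each $F_k$ has its own factor, so $e_r\ge e_r^{\rm sep}$. **Sharing is free at rank $r$** if $e_r=e_r^{\rm sep}$. We will repeatedly use the equivalence

$$\|P_U^\perp F_k\|_2^2\le x\iff y^T(M_k-xI)y\le0\ \text{ whenever }U^Ty=0. \tag{1}$$

The definition covers two uses of SF-Tucker.

**Modes.** Let the $F_k$ be the unfoldings of a tensor in its shared modes. Then $e_r$ is the best worst-mode projection error of a shared factor. The separate HOSVD factors attain $e_r^{\rm sep}$.

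**Slices.** Let a $K\times n\times n$ tensor have slices $A_j$, to be approximated by $UG_jU^T$. Parrott's theorem (Parrott, 1978; Davis et al., 1982) states that

$$\min_Z\left\|\begin{pmatrix}Z&B\\C&D\end{pmatrix}\right\|_2=\max\left\{\|(C\mid D)\|_2,\ \|(B^T\mid D^T)\|_2\right\}.$$

Applying it in an orthonormal basis adapted to the range of $U$ gives

$$\min_{U,G_1,\dots,G_K}\max_j\|A_j-UG_jU^T\|_2=e_r \tag{2}$$

for the $s=2K$ matrices $A_1,A_1^T,\dots,A_K,A_K^T$.

We call random $F_1,\dots,F_s$ **unrelated** if the $M_k$ have independent Haar eigenbases that are also independent of all the eigenvalues. This holds for the unfoldings of any tensor whose shared modes have been independently and uniformly rotated. For a tensor with independent standard Gaussian entries, it holds in both settings above.

### 3.2 The Matrix Case

The shared rank of a matrix $A$ is the rank of $(A\mid A^T)$. The distance to a smaller shared rank is obtained by weighting this concatenation.

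**Theorem 3.1.** *For $A\in\mathbb R^{n\times n}$ and $r<n$,*

$$\min_{U\in\mathbb R^{n\times r},\,G\in\mathbb R^{r\times r}}\|A-UGU^T\|_2=\max_{0\le t\le1}\sigma_{r+1}\left(\sqrt t\,A\ \middle|\ \sqrt{1-t}\,A^T\right).$$

*Proof.* See Appx. A.1. □

**Remark 3.1.** Weighted concatenations do not determine $e_r$ for $s\ge3$. If $F_1,F_2,F_3$ are three orthonormal vectors, then $e_1^2=2/3$. However, every convex combination of the $M_k$ has $\lambda_2\le1/2$. More modes therefore require a different method.

## 4 SHARING UNDER SPECTRAL DECAY

### 4.1 Constructing The Factor

Concatenation gives every leading singular vector its own column. Our construction lets one column serve several modes. A singular value that only slightly exceeds the target error needs only a small part of a column.

Fix a level $x$ and a parameter $g>0$. Let $E_k$ consist of leading orthonormal eigenvectors of $M_k$, including all those with eigenvalue at least $x$. Let $R_k$ equal $(xI-M_k)^{-1}$ on the orthogonal complement of $E_k$ and zero on its range. Put

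$$\Delta_i^{(k)}=(\lambda_i(M_k)-x)_+,\qquad a_i^{(k)}=\frac{g\Delta_i^{(k)}}{1+g\Delta_i^{(k)}},\qquad E=(E_1\mid\dots\mid E_s). \tag{3}$$

**Proposition 4.1.** *Let $E^TE\succeq(1-\delta)I$ with $0\le\delta<1$. Suppose that matrices $B_k$ with $r$ columns satisfy*

$$B_kB_k^T=\operatorname{diag}(a^{(k)}),\qquad \sum_kB_k^TB_k\preceq(1-\delta)I,$$

*where the rows of $B_k$ correspond to the columns of $E_k$. Define*

$$U=E(E^TE)^{-1}(B_1^T\mid\dots\mid B_s^T)^T. \tag{4}$$

*If $y^TR_ky\le g\|y\|^2$ on the range of $P_{E_k}^\perp U$ for every $k$, then $\|P_U^\perp F_k\|_2^2\le x$ for every $k$.*

*Proof.* See Appx. B.1. □

### 4.2 Orthogonal Modes

We say that $s$ lists of nonnegative numbers **fit in dimension $r$** if there are positive semidefinite $r\times r$ matrices with $S_1+\dots+S_s\preceq I$, where the nonzero eigenvalues of $S_k$ are the nonzero entries of the $k$-th list. This is a form of Horn's problem on eigenvalues of sums (Fulton, 2000). Decreasing the entries preserves fitting.

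When the column spaces are orthogonal, the construction above is optimal.

**Theorem 4.1.** *Suppose that $F_k^TF_l=0$ for $k\ne l$, and let $\varepsilon>0$. Then $e_r\le\varepsilon$ if and only if the lists*

$$\left(1-\frac{\varepsilon^2}{\sigma_i(F_k)^2}\right)_{i:\ \sigma_i(F_k)>\varepsilon},\qquad k=1,\dots,s,$$

*fit in dimension $r$.*

*Proof.* See Appx. B.2. □

### 4.3 The Critical Exponent

For $\alpha>0$, put

$$\alpha_s=\frac1{2(s-1)},\qquad \gamma=\frac{2\alpha s}{2\alpha+1}.$$

Note that $\gamma>1$ exactly when $\alpha>\alpha_s$.

**Theorem 4.2.** *Suppose that $F_k^TF_l=0$ for $k\ne l$, and that $\sigma_i(F_k)=i^{-\alpha}$ for all $k$ and $i\le r+1$. Let $r_{\rm sh}$ be the least width with $e_{r_{\rm sh}}\le e_r^{\rm sep}$.*

1. *If $\alpha\le\alpha_s$, then $r_{\rm sh}=r$.*
2. *For every $\alpha$, we have $r_{\rm sh}\ge\gamma(r+1)-s$.*
3. *If $\alpha_s\le\alpha\le1/2$, then $r_{\rm sh}<\gamma(r+1)$.*

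*Proof.* See Appx. B.3. □

Thus, for $\alpha\le1/2$, the necessary width is $\max(1,\gamma)\,r+O(s)$, whereas concatenation uses $sr$. The same critical exponent applies without exact orthogonality.

**Theorem 4.3.** *Fix $s$ and $\alpha$, and let the $F_k$ be unrelated with $\sigma_i(F_k)=i^{-\alpha}$ for $i\le n$. If $\alpha<\alpha_s$, then w.h.p. sharing is free at every rank $r\le n^{1/3}$. If $\alpha>\alpha_s$, there is a constant $r_0$ such that w.h.p. it is free at no rank $r_0\le r\le n^{1/3}$.*

*Proof.* See Appx. B.4. □

## 5 SHARING AT PROPORTIONAL RANKS

### 5.1 Gaussian Matrices

Define two Marchenko–Pastur tail functions for $x\ge0$:

$$T_0(x)=\int_x^\infty\frac{\sqrt{(4y-y^2)_+}}{2\pi y}\,dy,\qquad T_{1/2}(x)=\int_x^\infty\frac{\sqrt{(12y-4y^2-1)_+}}{2\pi y}\,dy. \tag{5}$$

The difference $T_{1/2}-T_0$ vanishes at $0$ and $4$. Between them, its derivative has the sign of $3x^2-8x+1$, which is positive, then negative, then positive. The difference therefore has a unique zero $x_*\in(0,4)$, being positive before it and negative after it. Let $\rho_*=T_0(x_*)$. Numerically, $x_*\approx1.251$ and $\rho_*\approx0.327$.

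**Theorem 5.1.** *Let $A\in\mathbb R^{n\times n}$ have independent $N(0,1/n)$ entries.*

1. *If $\rho<\rho_*$, then w.h.p., simultaneously for all $r\le\rho n$,*
$$\min_{U\in\mathbb R^{n\times r},\,G}\|A-UGU^T\|_2=\sigma_{r+1}(A).$$
2. *If $r/n\to\rho\in(\rho_*,1)$, the square of this minimum converges in probability to $T_{1/2}^{-1}(\rho)$. This is strictly larger than the limit $T_0^{-1}(\rho)$ of $\sigma_{r+1}(A)^2$.*

*Proof.* See Appx. C. □

The equality in the first part is exact at finite $n$. Matrices of shared rank $r$ have $nr$ degrees of freedom (Peshekhonov et al., 2024, Theorem 4.1), against $r(2n-r)$ for ordinary rank $r$. For $r\ll n$, about half of the parameters can thus be removed with no increase in spectral error.

### 5.2 Many Modes Or Slices

Let $\mu$ be a compactly supported probability measure with right endpoint $b$. Assume that near $b$ it has a density asymptotic to $\kappa\sqrt{b-\lambda}$, with $\kappa>0$. Put

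$$g_0=\int\frac{d\mu(\lambda)}{b-\lambda},\qquad \rho_s=\frac{2\kappa}3\left(\frac5{2g_0s}\right)^{3/2}.$$

**Theorem 5.2.** *Let $F_1,\dots,F_s$ be unrelated, with $s$ fixed and $n\to\infty$. Suppose that, after a common increasing affine rescaling, the eigenvalue distribution of every $M_k$ tends to $\mu$ and $\lambda_1(M_k)\to b$, in probability. For every positive $c\ne1$, there is $s_0(\mu,c)$ such that the following holds w.h.p. when $s\ge s_0$.*

1. *If $c<1$, sharing is free at every rank $r\le c\rho_sn$.*
2. *If $c>1$, sharing is not free at rank $\lfloor c\rho_sn\rfloor$.*

*Moreover, for every $s$, w.h.p. sharing is free at all ranks up to some fixed positive fraction of $n$.*

*Proof.* See Appx. D. □

For a standard Gaussian $n\times\dots\times n$ tensor of order $d\ge3$, let $N=n^{d-1}$. The matrices $(M_k-NI)/\sqrt{nN}$ obey the semicircle law (Bai and Yin, 1988). Gaussian slices obey the Marchenko–Pastur law. In both cases, the bound on $\sigma_1$ in Appx. A.2 gives convergence of the largest eigenvalue. Table 1 lists the resulting constants.

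Table 1: Asymptotic thresholds for Gaussian tensors.

| Setting | $\kappa$ | $g_0$ | Threshold for $r/n$ |
|---|---|---|---|
| $s$ shared modes | $1/\pi$ | $1$ | $\frac2{3\pi}\left(\frac5{2s}\right)^{3/2}\approx0.839\,s^{-3/2}$ |
| $K$ slices | $1/(4\pi)$ | $1/2$ | $\frac1{6\pi}\left(\frac5{2K}\right)^{3/2}\approx0.210\,K^{-3/2}$ |

## 6 CONCLUSION

In the spectral norm, lossless sharing requires no similarity between modes. For unrelated modes, it is governed by how far the leading singular values rise above the target error. We found sharp thresholds in the decay exponent and in the rank. Below them, one factor attains exactly the accuracy of separate factors of the same width.

## 7 LIMITATIONS

The results do not carry over to the Frobenius norm. For matrices and slices, $e_r$ is the norm of the full residual, whereas for unfoldings it is a projection error in individual modes. We do not determine the Gaussian threshold for each fixed $s\ge3$, or an explicit formula for $r_{\rm sh}$ when $\alpha>1/2$.

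## References

V. M. Adamyan, D. Z. Arov, and M. G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR-Sb.*, 15, 1971.

Z. D. Bai and Y. Q. Yin. Convergence to the semicircle law. *Ann. Probab.*, 16, 1988.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

C. Davis, W. M. Kahan, and H. F. Weinberger. Norm-preserving dilations and their applications to optimal error bounds. *SIAM J. Numer. Anal.*, 19, 1982.

M. S. Floater, C. Manni, E. Sande, and H. Speleers. Best low-rank approximations and Kolmogorov $n$-widths. *SIAM J. Matrix Anal. Appl.*, 42, 2021.

W. Fulton. Eigenvalues, invariant factors, highest weights, and Schubert calculus. *Bull. Amer. Math. Soc.*, 37, 2000.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

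R. A. Harshman. Models for analysis of asymmetrical relationships among $N$ objects or stimuli. Joint Meeting of the Psychometric Society and the Society for Mathematical Psychology, 1978.

M. Karow. A max-min-principle for pairs of Hermitian matrices. Abstract, n.d. https://www3.math.tu-berlin.de/numerik/trunk/abstracts8/karow.pdf

C.-K. Li and N.-S. Sze. Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations. *Proc. Amer. Math. Soc.*, 136, 2008.

E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

A. Molozhavenko and M. Rakhuba. Optimization on the extended tensor-train manifold with shared factors. arXiv:2508.20928, 2025.

M. Nickel, V. Tresp, and H.-P. Kriegel. A three-way model for collective learning on multi-relational data. In *ICML*, 2011.

S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.*, 30, 1978.

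L. Pastur and V. Vasilchuk. On the law of addition of random matrices. *Comm. Math. Phys.*, 214, 2000.

I. Peshekhonov, A. Arzhantsev, and M. Rakhuba. Training a Tucker model with shared factors: a Riemannian optimization approach. In *AISTATS*, 2024.

A. Prajapati and P. Sharma. Estimation to structured distances to singularity for matrix pencils with symmetry structures: a linear algebra-based approach. arXiv:2105.13656, 2021.

U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, and S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. arXiv:1902.11281, 2019.

D. Voiculescu. Limit laws for random matrices and free products. *Invent. Math.*, 104, 1991.

B. Wang and R. Wang. The complete mixability and convex minimization problems with monotone marginal densities. *J. Multivariate Anal.*, 102, 2011.

## A Preliminaries

### A.1 Two quadratic forms (Proof of Theorem 3.1)

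Let $M_t=(1-t)A^TA+tAA^T$. By (1), (2) and the Courant–Fischer theorem, $e_r^2\ge\max_t\lambda_{r+1}(M_t)$. For the converse, take any $x$ above this maximum and apply the following lemma to $H_t=M_t-xI$ with $m=n-r$. The lemma is Karow's. We include a proof, whose pairing step resembles that of Li and Sze (2008).

**Lemma A.1.** *Let $H_0,H_1$ be real symmetric matrices. If $H_t=(1-t)H_0+tH_1$ has at least $m$ negative eigenvalues for every $t\in[0,1]$, then both matrices are negative definite on a common $m$-dimensional subspace.*

*Proof.* Adding small positive definite matrices to $H_0$ and $H_1$ preserves the hypothesis and strengthens the conclusion. We may therefore assume that $D=H_1-H_0$ is invertible and that $\det H_\theta$ has $n$ distinct roots $\theta_j\notin\{0,1\}$. The corresponding null vectors $z_j$ form a basis of $\mathbb C^n$. They satisfy

$$z_i^TH_tz_j=(t-\theta_j)\,z_i^TDz_j,$$

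where $z_i^TDz_j=0$ exactly when $i\ne j$. Thus all $H_t$ are simultaneously block diagonal.

For a conjugate pair of roots with $\operatorname{Im}\theta>0$, normalize $z^TDz=-\mathrm i$. The form $H_t$ takes the value $-2\operatorname{Im}\theta$ at $z+\bar z$ and the opposite value at $\mathrm i(z-\bar z)$. This block has exactly one negative eigenvalue, and it contains a vector that is negative for all $t$. For a real root, normalize the real vector $z$ so that its value is $\pm(t-\theta)$.

Take one always-negative vector from each conjugate pair and from each real block that is negative throughout $[0,1]$. Suppose that $q>0$ more vectors are needed. The blocks with roots in $(0,1)$ give vectors $u_i$ with values $t-a_i$, where $a_1>a_2>\cdots$, and vectors $v_j$ with values $b_j-t$, where $b_1<b_2<\cdots$. At least $q$ of these values are negative at every $t\in[0,1]$.

Taking $t=0$ shows that there are at least $q$ vectors $u_i$. At $t=a_i$, $i\le q$, exactly $i-1$ of them are negative, so $b_{q+1-i}<a_i$. Hence $u_i+v_{q+1-i}$ has a constant negative value. The $m$ selected vectors use disjoint sets of blocks, and so they span the required subspace. □

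### A.2 Random subspaces

Let $Z$ be a standard Gaussian $N\times p$ matrix with $p\le N$, and let $R\succeq0$. Each of the bounds

$$\sigma_1(Z)\le\sqrt N+2\sqrt p,\qquad\sigma_p(Z)\ge\sqrt N-2\sqrt p,\qquad\|R^{1/2}Z\|_2\le\sqrt{\operatorname{tr}R}+2\sqrt{p\|R\|_2}$$

fails with probability at most $e^{-p/2}$ (Davidson and Szarek, 2001, Theorem II.13; Halko et al., 2011, Propositions 10.1 and 10.3). We need two consequences.

Independent Haar frames $E_k\in\mathbb R^{n\times m}$ can be written as $Z_k(Z_k^TZ_k)^{-1/2}$. Apply the first two bounds to $(Z_1\mid\dots\mid Z_s)$, which also controls each $Z_k$. For $sm\le n/16$, with probability at least $1-2e^{-sm/2}$,

$$\|E^TE-I\|_2\le32\sqrt{sm/n}. \tag{6}$$

The range of $Z$ is a uniformly random $p$-dimensional subspace of $\mathbb R^N$. For $p<N/4$, with probability at least $1-2e^{-p/2}$, all its unit vectors satisfy

$$y^TRy\le\left(\frac{\sqrt{\operatorname{tr}R}+2\sqrt{p\|R\|_2}}{\sqrt N-2\sqrt p}\right)^2. \tag{7}$$

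The same bound applies to uniformly random subspaces of smaller dimension, by enlarging them.

## B Sharing under spectral decay

### B.1 The construction (Proof of Proposition 4.1)

Formula (4) gives $E_k^TU=B_k$ and $U^TU\preceq I$. Hence $U^TP_{E_k}^\perp U\preceq I-B_k^TB_k$, and

$$U^TR_kU\preceq g(I-B_k^TB_k).$$

Let $U^Ty=0$, and write $y=E_kz+y'$ with $E_k^Ty'=0$. Then $U^Ty'=-B_k^Tz$ and

$$y^T(M_k-xI)y\le\sum_i\Delta_i^{(k)}z_i^2-y'^TR_k^+y'.$$

For any $v\in\mathbb R^r$, expanding $\|(R_k^+)^{1/2}y'+R_k^{1/2}Uv\|^2\ge0$ yields

$$y'^TR_k^+y'\ge2v^TB_k^Tz-g\,v^T(I-B_k^TB_k)v.$$

Choose $v=g^{-1}B_k^T(I-B_kB_k^T)^{-1}z$. The right-hand side becomes

$$\sum_i\frac{a_i^{(k)}}{g(1-a_i^{(k)})}\,z_i^2=\sum_i\Delta_i^{(k)}z_i^2 .$$

Thus $y^T(M_k-xI)y\le0$, and (1) applies. □

### B.2 Orthogonal modes (Proof of Theorem 4.1)

Suppose that the lists fit. Take $x=\varepsilon^2$, $g=1/x$ and $\delta=0$, and let $E_k$ span the range of $F_k$. Then $R_k=gP_{E_k}^\perp$, and the nonzero $a_i^{(k)}$ in (3) are the listed numbers. The spectral decomposition gives $S_k=B_k^TB_k$ with $B_kB_k^T=\operatorname{diag}(a^{(k)})$. Proposition 4.1 now gives $e_r\le\varepsilon$.

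Conversely, let $U$ have $r$ orthonormal columns and error at most $\varepsilon$. Let $E_k$ and $\Sigma_k$ contain the left singular vectors and singular values of $F_k$ above $\varepsilon$, and put $B_k=E_k^TU$. From $\|P_U^\perp E_k\Sigma_k\|_2\le\varepsilon$, we obtain

$$B_kB_k^T\succeq I-\varepsilon^2\Sigma_k^{-2},\qquad\text{while}\qquad\sum_kB_k^TB_k=U^TEE^TU\preceq\|E\|_2^2\,I. \tag{8}$$

These inequalities do not use orthogonality of the modes. With it, $\|E\|_2\le1$. The eigenvalues of the $B_k^TB_k$ then fit, and they dominate the given lists. □

### B.3 The critical exponent (Proof of Theorem 4.2)

For $\varepsilon=(r+1)^{-\alpha}$, every list in Theorem 4.1 is $1-(i/(r+1))^{2\alpha}$, $i=1,\dots,r$. Comparison with an integral gives

$$s\sum_{i=1}^r\left(1-\left(\frac i{r+1}\right)^{2\alpha}\right)\ge\gamma(r+1)-s. \tag{9}$$

Taking the trace of $\sum_kS_k\preceq I$ proves the second statement.

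For the upper bounds, we use the solution of Horn's problem. The ordered spectra $(\lambda(S),\lambda(S'),\lambda(S+S'))$ of real symmetric matrices of a given size form a closed convex cone (Fulton, 2000, Theorems 1 and 3). Matrices with equal spectra are orthogonally conjugate, so this can be applied to successive partial sums. It follows that the tuples of ordered spectra of positive semidefinite matrices with $S_1+\dots+S_s=I$ form a compact convex set.

Let $\alpha_s\le\alpha\le1/2$ and $h(\omega)=(1-(\gamma\omega)^{2\alpha})_+$. This function is convex and nonincreasing. For $\omega$ uniform on $[0,1]$, we have $\mathbb E\,h(\omega)=1/s$. We claim that there is a random vector $\xi\in\mathbb R^s$ with $\sum_k\xi_k=1$ whose coordinates are all distributed as $h(\omega)$.

For $\alpha=\alpha_s$, take the uniform distribution on the simplex, for which $\mathbb P(\xi_k>y)=(1-y)^{s-1}$. For larger $\alpha$, the law of $h(\omega)$ is a nonincreasing density on $[0,1]$ plus an atom at zero. Wang and Wang (2011) prove that $s$ copies of a law with a nonincreasing density on $[0,1]$ and mean at least $1/s$ can be coupled to have a constant sum. Spread the atom uniformly over $[0,\eta]$, apply their theorem, and take a weak subsequential limit as $\eta\to0$. This proves the claim.

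Put $p=\lceil\gamma(r+1)\rceil-1$ and draw $p$ independent copies of $\xi$. Let $D_k$ be the diagonal matrix of their $k$-th coordinates, so that $\sum_kD_k=I$. By convexity, the expected ordered spectra of the $D_k$ fit in dimension $p$. The $i$-th smallest of $p$ independent uniform variables has mean $i/(p+1)$. Jensen's inequality therefore gives

$$\mathbb E\,\lambda_i(D_k)\ge h\left(\frac i{p+1}\right)\ge1-\left(\frac i{r+1}\right)^{2\alpha}.$$

Hence $r_{\rm sh}\le p$, which is the third statement.

At $\alpha=\alpha_s$, we have $p=r$. Smaller exponents give smaller lists, and $r_{\rm sh}\ge r$ because $\sigma_r>\sigma_{r+1}$. This proves the first statement. □

### B.4 Unrelated modes (Proof of Theorem 4.3)

Let $\alpha<\alpha_s$, $\tau=\alpha_s/\alpha$ and $c=\min(1,\tau-1)$. Choose an integer $L$ with $L^{-2\alpha}\le c/4$. Let $E_k$ contain the first $L(\lfloor n^{1/3}\rfloor+1)$ eigenvectors of $M_k$. By (6), w.h.p. $\|E^TE-I\|_2\le\delta=O(n^{-1/3})$.

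For $1\le r\le n^{1/3}$, put $x=(r+1)^{-2\alpha}$ and $g=1/((1-c/4)x)$. Then $\|R_k\|_2\le g$. For $i\le r$, write $v=(i/(r+1))^{2\alpha}\in[x,1)$. The inequality $v^{\tau-1}\le v^c\le1-c(1-v)$ gives $1-v^\tau\ge(1-v)(1+cv)$. Consequently,

$$a_i^{(k)}=\frac{1-v}{1-cv/4}\le\frac{1-v^\tau}{1+cx/2}\le(1-\delta)(1-v^\tau).$$

The last step holds for large $n$, uniformly in $r$, because $2\alpha<1$ implies $\delta=o(x)$. The numbers $1-v^\tau$ form the critical lists, which fit in dimension $r$ by Appx. B.3. Proposition 4.1 gives $e_r^2\le x$.

If $\alpha>\alpha_s$, free sharing at a rank $r\le n^{1/3}$ implies w.h.p., by (6), (8) and (9), that

$$(1+O(n^{-1/3}))\,r\ge\gamma(r+1)-s.$$

Since $\gamma>1$, this fails for all $r$ above a constant. □

## C Gaussian matrices (Proof of Theorem 5.1)

### C.1 The limiting spectra

Let $M_t=(1-t)A^TA+tAA^T$. The matrices $M_0$ and $M_1$ have independent Haar eigenbases. Their spectra converge to the Marchenko–Pastur law, whose $R$-transform is $1/(1-z)$. The spectrum of $M_t$ therefore converges in probability to the corresponding free convolution $\mu_t$ (Voiculescu, 1991; Pastur and Vasilchuk, 2000).

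Let $1/w(z)=\int(z-y)^{-1}d\mu_t(y)$ for $\operatorname{Im}z>0$. Then $\operatorname{Im}w>0$, and addition of $R$-transforms gives

$$z=w+\frac{tw}{w-t}+\frac{(1-t)w}{w-1+t}. \tag{10}$$

Put $T_t(x)=\mu_t((x,\infty))$. For $t=0$ and $t=1/2$, equation (10) is quadratic, and Stieltjes inversion recovers (5).

**Lemma C.1.** *The function $T_t(x)$ is continuous on $[0,1]\times(0,\infty)$ and satisfies $T_t\le\max(T_0,T_{1/2})$. Moreover, $x_*>1$, and $T_t(x)<T_0(x)$ for $0<t<1$ and $x_*<x<4$.*

*Proof.* Since $\mu_t=\mu_{1-t}$, consider $0<t<1/2$ and use the parameter $p=t(1-t)\in(0,1/4)$. Equation (10) becomes

$$f(w):=w^3-zw^2+(z-p)w-zp=0.$$

For $z\ne0$, none of $0,t,1-t$ is a root. For $\operatorname{Im}z>0$, there are thus no real roots, by (10). For large imaginary $z$, the roots are $z+O(1)$, $t+t^2/z+O(z^{-2})$ and $1-t+(1-t)^2/z+O(z^{-2})$. By continuity, $w(z)$ is always the only root in the upper half-plane, and it is simple.

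As $z\to x>0$, the roots stay away from zero, so $\mu_t$ has no atom at $x$. The same holds for $t=0,1/2$ by (5). Weak continuity of $\mu_t$ in $t$ then gives the continuity of $T$.

With principal logarithms,

$$L(z):=\int\log(z-y)\,d\mu_t(y)=\frac zw-1-\log w+\log(w-t)+\log(w-1+t).$$

Indeed, the right-hand side is stationary in $w$ by (10). Both sides thus have $z$-derivative $1/w$, and both are $\log z+o(1)$ at $\mathrm i\infty$. Stationarity also gives

$$\partial_pL=\frac1{w^2-w+p}.$$

Now $\pi T_t(x)=\lim_{\eta\downarrow0}\operatorname{Im}L(x+\mathrm i\eta)$. In this limit, the denominator $(w-t)(w-1+t)$ stays away from zero, locally uniformly in $p$. By dominated convergence, the increments of $\pi T_t(x)$ in $p$ are integrals of the limiting value of $\operatorname{Im}\partial_pL$.

If the cubic at $z=x$ has only real roots, that value is zero. Otherwise its roots are $w$, $\bar w$ and $w_3=x-2\operatorname{Re}w$. The value then has the sign of $1-2\operatorname{Re}w=w_3-(x-1)$, which is the sign of

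$$-f(x-1)=p(2x-1)-(x-1).$$

For $0<x\le1$, this expression is positive on $(0,1/4)$. For $x>1$, it is increasing in $p$ and negative near zero. Hence $T_t(x)$ is first nonincreasing and then nondecreasing in $p$, where either phase may be empty. This proves $T_t\le\max(T_0,T_{1/2})$.

For $0<x<4$, the cubic at $p=0$ is $w(w^2-xw+x)$. It has nonreal roots, and so does the cubic for small $p$. The initial monotonicity is therefore strict. At $x=1$, it gives $T_{1/2}(1)>T_0(1)$, so $x_*>1$. For $x_*<x<4$, the initial strict decrease and $T_{1/2}(x)<T_0(x)$ give the last claim. □

Let $N_t(x)$ be the fraction of eigenvalues of $M_t$ above $x$. We have $\|A\|_2^2\to4$ in probability, so w.h.p. $\|M_t-M_{t'}\|_2\le5|t-t'|$. Together with monotonicity in $x$ and continuity of $T$, a finite grid argument gives

$$N_t(x)\to T_t(x)\quad\text{in probability, uniformly on compact subsets of }[0,1]\times(0,\infty). \tag{11}$$

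### C.2 Exact equality below the threshold

Choose $x_0\in(x_*,4)$ with $T_0(x_0)>\rho$. W.h.p., $x:=\sigma_{r+1}(A)^2\ge x_0$ for all $r\le\rho n$. By Theorem 3.1, we must show that $\lambda_{r+1}(M_t)\le x$ for all $t$. The limit (11) is not precise enough near $t=0$ and $t=1$, so we treat those weights separately.

**Weights near the endpoints.** Put $\zeta=(x_0-1)/2\in(0,3/2)$. Conditionally on $M_1$, the spectral subspaces of $M_0$ are uniformly random. For small $\eta$, those belonging to the finitely many intervals $[j\eta,(j+2)\eta]$ that meet $[0,5]$ have, w.h.p., dimension at most an arbitrarily small fraction of $n$. Also, $\operatorname{tr}M_1/n\to1$. By (7), we can fix $\eta\in(0,\zeta/2]$ such that w.h.p.

$$y^TM_1y\le(1+\zeta)\|y\|^2$$

on every spectral subspace of $M_0$ belonging to an interval of length $\eta$.

Take a unit vector $y$ in the span of the last $n-r$ eigenvectors of $M_0$. Write $y=y_1+y_2$, where $y_1$ is its component for the eigenvalues in $[x-\eta,x]$, and put $\beta=\|y_2\|$. For $D=M_1-M_0$, we have $\|D\|_2\le5$ and

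$$y_1^TDy_1\le(1+\zeta-x_0+\eta)\|y_1\|^2\le-\tfrac\zeta2(1-\beta^2).$$

It follows that $y^TDy\le-\zeta/2+16\beta$, while $y^TM_0y\le x-\eta\beta^2$. Therefore

$$y^TM_ty\le x-\eta\beta^2+16t\beta-\frac{\zeta t}2\le x+\frac{64t^2}\eta-\frac{\zeta t}2.$$

With $t_0=\zeta\eta/256$, the Courant–Fischer theorem gives

$$\lambda_{r+1}(M_t)\le x-\zeta t/4\qquad(0\le t\le t_0). \tag{12}$$

Exchanging $A$ and $A^T$ gives the same bound for $M_{1-t}$.

**Interior weights.** Let $t\in[t_0,1-t_0]$ and $x_1=4-\zeta t_0/8$. By (12) with $r=0$ and convexity of $\lambda_1$, w.h.p. $\lambda_1(M_t)\le x_1$ on this whole interval. This settles the ranks with $x\ge x_1$.

On $[t_0,1-t_0]\times[x_0,x_1]$, Lemma C.1 bounds $T_0-T_t$ below by a positive constant. By (11), w.h.p. $N_t(x)\le N_0(x)\le r/n$ for all remaining ranks. Thus $\lambda_{r+1}(M_t)\le x$, which proves the first statement.

### C.3 Above the threshold

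Let $\bar x=T_{1/2}^{-1}(\rho)<x_*$. Then $T_0(\bar x)<\rho$, so $T_0^{-1}(\rho)<\bar x$. By (11), $\lambda_{r+1}(M_{1/2})\to\bar x$. For any $x>\bar x$, Lemma C.1 gives $\max_tT_t(x)<\rho$, and so w.h.p. $\max_t\lambda_{r+1}(M_t)\le x$. Theorem 3.1 completes the proof. □

## D Many modes (Proof of Theorem 5.2)

The condition on quadratic forms in (1) is invariant under the rescaling, and the proof of Proposition 4.1 uses only that condition. We therefore work with the rescaled $M_k$. All estimates below hold w.h.p. for each fixed large $s$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $s\to\infty$.

Put $r_0=\lfloor c\rho_sn\rfloor$. For $1\le r\le r_0$, take $x=\max_k\lambda_{r+1}(M_k)$, so that $\Delta_i^{(k)}=0$ for $i>r$. The upper quantile function $q$ of $\mu$ is continuous near zero. As $u\to0$,

$$b-q(u)\sim\left(\frac{3u}{2\kappa}\right)^{2/3},\qquad\frac1u\int_0^u(q(v)-q(u))\,dv\sim\frac25\left(\frac{3u}{2\kappa}\right)^{2/3}.$$

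The assumptions give $\lambda_i(M_k)-q(i/n)\to0$, uniformly for $i/n$ in a fixed neighborhood of zero. Hence, uniformly in $r\le r_0$,

$$|b-x|+\max_{i,k}\Delta_i^{(k)}=O(1/s),\qquad\frac1r\sum_{k,i}\Delta_i^{(k)}\le\frac{c^{2/3}}{g_0}+o(1). \tag{13}$$

At $r=r_0$, the second relation is an equality up to $o(1)$.

### D.1 Below the threshold

Let $c<1$, and fix $g$ with $g_0<g<c^{-2/3}g_0$. Let $E_k$ contain the first $m=\lceil s^{-5/4}n\rceil$ eigenvectors. By (6), we may take $\delta=o(1)$. The gap $b-\lambda_{m+1}(M_k)$ has order $s^{-5/6}$. Thus $x-\lambda_i=(1+o(1))(b-\lambda_i)$ for $i>m$, and

$$\operatorname{tr}R_k\le(g_0+o(1))\,n,\qquad\|R_k\|_2=O(s^{5/6}).$$

Distribute the lists $(a_i^{(k)})_{i\le r}$ among $r$ bins, one list at a time. Give each bin one entry of the list, with larger entries going to less loaded bins. By induction, any two loads differ by at most the largest entry of all the lists. Since $a_i^{(k)}\le g\Delta_i^{(k)}$, estimate (13) bounds every final load by

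$$gc^{2/3}/g_0+o(1)\le1-\delta.$$

Let $B_k$ have the entry $(a_i^{(k)})^{1/2}$ in row $i$ and in the column of the assigned bin, and zeros elsewhere. These matrices satisfy the conditions of Proposition 4.1.

The factor (4) depends only on the eigenvalues and on $E_1,\dots,E_s$. Conditionally on these, the remaining eigenvectors of $M_k$ form a Haar basis of the complement of $E_k$. In that basis, the range of $P_{E_k}^\perp U$ is uniformly random. Apply (7) with $N=n-m$ and $p=r_0$. Since $r_0\|R_k\|_2/n=O(s^{-2/3})$, its right-hand side is at most $g_0+o(1)\le g$.

The failure probability is at most $2e^{-r_0/2}$, which permits a union bound over $k$ and $r$. Proposition 4.1 proves the first statement.

For smaller $s$, append matrices with the eigenvalues of $M_1$ and fresh Haar eigenbases until there are $s_0(\mu,1/2)$ of them. This leaves $e_r^{\rm sep}$ unchanged and cannot decrease $e_r$. The last statement of the theorem follows.

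### D.2 Above the threshold

Let $c>1$ and $r=r_0$, and fix $g$ with $c^{-2/3}g_0<g<g_0$. Choose $\theta>0$ so small that $\varphi(\lambda)=\mathbf 1_{\lambda<b-\theta}/(b-\lambda)$ is $\mu$-almost everywhere continuous and satisfies $\int\varphi\,d\mu>g$. In this subsection, put

$$R_k=\varphi(M_k),\qquad\bar R_k=R_k-\frac{\operatorname{tr}R_k}nI.$$

Then $\|\bar R_k\|_2\le1/\theta$, $b-\theta<x<b$, and $\operatorname{tr}R_k/n\ge g+\eta$ for a constant $\eta>0$.

We first show that, uniformly over all $U$ with $r$ orthonormal columns,

$$\Phi(U)^2:=\sum_k\|U^T\bar R_kU\|_F^2=o(s)\,r. \tag{14}$$

Condition on the eigenvalues and fix $U$. Every entry of $U^T\bar R_kU$ has second moment at most $2/(\theta^2n)$. Since $r/n=o(1)$, this gives $\mathbb E\,\Phi=o(\sqrt{sr})$.

The eigenbases may be taken in $SO(n)$. As a function on $SO(n)^s$ with the product Frobenius metric, $\Phi$ is $(2/\theta)$-Lipschitz. Concentration on this product (Meckes, 2019, Theorem 5.17) gives, with an absolute constant $c_1>0$,

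$$\mathbb P\left(\Phi\ge\mathbb E\,\Phi+s^{1/4}\sqrt r\right)\le e^{-c_1\theta^2\sqrt s\,nr}.$$

The admissible matrices $U$ have a $(1/s)$-net in the spectral norm with at most $(3s)^{nr}$ elements. Passing to the net changes $\Phi$ by at most $2\sqrt{sr}/(\theta s)$. For large $s$, a union bound proves (14).

Suppose now that sharing is free, and let $U$ be an optimal orthonormal factor. Let $E_k$ contain the eigenvectors of $M_k$ with eigenvalues above $x$, and let $\Delta_k$ be the diagonal matrix of their excesses over $x$. Put $B_k=E_k^TU$ and $S_k=U^TR_kU$. If $\ell_k$ eigenvalues of $S_k$ lie below $g$, then $\eta^2\sum_k\ell_k\le\Phi(U)^2=o(s)\,r$.

Consider the vectors $z$ for which $B_k^Tz$ lies in the span of the other eigenvectors of $S_k$. They form a subspace of codimension at most $\ell_k$. For such a vector, put

$$v=S_k^+B_k^Tz,\qquad y=E_kz-R_kUv.$$

Then $U^Ty=0$. The two terms of $y$ lie in orthogonal spectral subspaces of $M_k$, and $(x-\lambda)\varphi(\lambda)^2\le\varphi(\lambda)$. By (1),

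$$0\ge y^T(M_k-xI)y\ge z^T\Delta_kz-v^TS_kv\ge z^T\Delta_kz-\|B_k^Tz\|^2/g.$$

Taking the trace over this subspace gives $\|B_k\|_F^2\ge g(\operatorname{tr}\Delta_k-\ell_k\|\Delta_k\|_2)$. Sum over $k$, using (13) on the right and (6) with $sr/n=o(1)$ on the left:

$$(1+o(1))\,r\ge\|E^TU\|_F^2=\sum_k\|B_k\|_F^2\ge\left(\frac{g\,c^{2/3}}{g_0}-o(1)\right)r.$$

Since $g\,c^{2/3}>g_0$, this is impossible for large $s$. □
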